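# Causality Limits Zero-stealthy Attacks via Input Redundancy on Generic Nonlinear Sampled-data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant with $p$ inputs, $q$ outputs, and $R$ input updates per output sample typically admits a zero-stealthy actuator attack when $pR>q$. We show that a different count governs generic nonlinear plants. Suppose that the commands carry a random dither and are released $m$ at a time, and that the adversary knows everything except the unreleased commands. Consider a control-affine plant with full-rank input and output maps and a generic drift. If $q>mp$, then one exact output sample almost surely exposes every earlier attack, whatever its amplitude and however large $R$ is. The condition is sharp for bounded perturbations of linear plants, under rank conditions. We also treat detectors with a positive threshold, for $m=1$, bounded signals, and a nondegenerate nonlinearity of small size $\lambda$. The critical sensor resolution for large $R$ is then $\nu^{-1}\log_2(1/\lambda)+O(1)$ bits per input update, where $\nu+1$ is the controllability index of the sampled linear part.

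## I. Introduction

Control commands for physical plants now travel over networks, where they can be altered. The security of such cyber-physical systems depends on whether an alteration can be hidden from the sensors. For linear plants, undetectable attacks are described by the zero-dynamics [2], [3].

Sampling gives the adversary further room. Kim, Park, Shim, and Eun [1] considered a linear plant with $p$ inputs and $q$ outputs, whose input is updated $R$ times per output sample. Under rank conditions, the *input redundancy* $pR>q$ lets an attack drive the state arbitrarily far while leaving every sample unchanged. Detectability for general lifted linear models is characterized in [5], and the established remedy is faster sensing [4]. Causal attacks are studied for affine models in [6], and undetectable attacks on a nonlinear plant that alter both commands and measurements appear in [7].

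The attack of [1] relies on superposition, which makes its effect independent of the commands. On a nonlinear plant, an adversary who leaves the nominal trajectory must rejoin it, and the way back depends on commands not yet issued. In this paper we determine how much input redundancy survives this constraint. The commands are dithered and released in packets of $m$, and the sensors are trusted.

1. For a control-affine plant with full-rank input and output maps, a generic drift, and $q>mp$, a single exact sample almost surely exposes every earlier causal attack (Theorem 1). There is no restriction on the hold period, the sampling time, or the attack amplitude. With $m=1$, therefore, $p+1$ arbitrarily slow sensors suffice.
2. If $q\le mp$, $pR>q$, and $m$ divides $R$, then under rank conditions the attack survives every bounded Lipschitz perturbation of a linear plant (Theorem 2).
3. For $m=1$, bounded signals, and a nondegenerate nonlinearity of small size $\lambda$, the smallest ratio of residual to damage that an adversary can reliably attain is $\lambda^{R/\nu+O(1)}e^{O(R)}$ (Theorem 3). Hence sampling rate can be traded for precision at a fixed number of bits per second. No such trade exists for the linear plants of [1].

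To our knowledge these results are new, but several ideas behind them are not. Random excitation is used in watermarking [8]. Here the dither may be public, and it would be useless on a linear plant. Counting dimensions over many experiments goes back to Aeyels [9] and Sontag [10], and the role of $q>p$ in generic observability is due to Gauthier and Kupka [11]. Those works concern known inputs. That multiplicative randomness limits the decay rate achievable by feedback is the idea of control capacity [12], which we apply to the adversary. A related fragility is the loss of feedback linearizability under sampling [13].

Section II formulates the problem, Section III proves the results, and Section IV gives examples. Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and ${\rm col}$ stacks vectors. A set is *null* if it has Lebesgue measure zero. A property of elements of a Banach space is *generic* if it holds on a countable intersection of open dense sets. Such an intersection is dense.

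## II. Problem Formulation

The compromised plant is
$$\dot x=f(x)+G(x)v,\qquad v=u+a,\qquad y=h(x),\tag{1}$$
with state $x\in\mathbb R^n$, command $u\in\mathbb R^p$, attack $a\in\mathbb R^p$, and output $y\in\mathbb R^q$. On $[iT_a,(i+1)T_a)$ the inputs hold the values $u[i]$ and $a[i]$. The output is sampled at the times $jT_s$, $j\ge1$, and $R:=T_s/T_a$.

Let $x_{\mathsf o}$ be the response to the same commands with $a=0$, and put
$$\tilde x:=x-x_{\mathsf o},\qquad \tilde y:=h(x)-h(x_{\mathsf o}).$$
When constructing attacks we take $\tilde x(0)=0$. The detection results do not need this.

**Definition 1** (after [1]). An attack is *zero-stealthy* if $\tilde y(jT_s)=0$ for all $j\ge1$. It is *disruptive* with positive levels $\{H_j\}$ if $\|\tilde x\|$ reaches $H_j$ during the $j$-th sampling period, for every $j$. □

The packet $u\langle i\rangle:={\rm col}(u[im],\dots,u[im+m-1])$ is released at time $imT_a$, and $a\langle i\rangle$ is defined likewise. Let $\{\mathcal F_i\}$ be a filtration, with $\mathcal F_i$ describing everything known to anyone just before this release. The initial states are $\mathcal F_0$-measurable and $u\langle i\rangle$ is $\mathcal F_{i+1}$-measurable.

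**Definition 2.** An attack is *causal* if $a\langle i\rangle$ is $\mathcal F_{i+1}$-measurable for every $i$. □

A causal adversary may use the exact model, both states, private randomness, and all released commands, including the current packet. The off-line attack of [1] is causal.

**Assumption 1.** Given $\mathcal F_i$, the packet $u\langle i\rangle$ has a conditional density on $\mathbb R^{mp}$. □

Any controller meets this assumption if fresh uniform noise of arbitrarily small amplitude is added to its output.

For a linear part $(A,B,C)$, we write
$$A_{\mathsf d}:=e^{AT_a},\qquad B_{\mathsf d}:=\int_0^{T_a}e^{At}B\,dt,\qquad \Pi_j:=[A_{\mathsf d}^{j-1}B_{\mathsf d},\dots,B_{\mathsf d}].$$

## III. Limits of Zero-stealthy Attack on Nonlinear Plants

### A. Detection by a Single Sample

In this subsection $f,G,h$ are $C^\infty$ and
$${\rm rank}\,G(x)=p,\quad {\rm rank}\,Dh(x)=q\quad\text{for all }x,\qquad q>mp.\tag{2}$$
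In particular $n>mp$. Fix an integer $r\ge6n^2$. Let $\mathcal B$ be the separable Banach space of $C^r$ vector fields on $\mathbb R^n$ whose derivatives of orders $0,\dots,r$ vanish at infinity.

We replace $f$ by $f+\delta$ with $\delta\in\mathcal B$, leaving $G$ and $h$ unchanged. The flow $\varphi_u^t(x)$ of $F_u:=f+\delta+Gu$ is $C^r$ in $(\delta,x,u,t)$ on its open domain. Equations involving flows are understood to require that the flows exist. Throughout this subsection $k:=3n$.

We use parametric transversality in the following standard form.

**Lemma 1.** Let $E$ be a $C^r$ map from an open subset of $\mathcal B\times\mathbb R^{N_1}$ to $\mathbb R^{N_2}$, with $N_1<r$. Call a zero of $E$ *free* if $\partial_\delta E$ is onto there. For generic $\delta$, the free zeros of $E(\delta,\cdot)$ form a submanifold of dimension $N_1-N_2$, which is empty if $N_1<N_2$.

*Proof:* The free zeros form a second countable $C^r$ Banach manifold. Its projection to $\mathcal B$ is Fredholm of index $N_1-N_2$. By the Sard–Smale theorem [14], the regular values of such a map are generic when $r>\max(0,N_1-N_2)$. ∎

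Every application below has $N_1<6n^2$.

An *arc* is a solution with constant input on a compact interval of positive length. It is *simple* if its full orbit is neither an equilibrium nor periodic. A *path* is a finite concatenation of arcs, and its *nodes* are their endpoints.

**Lemma 2.** Let $\gamma$ be a path on $[0,\tau]$ and let $Z$ be compact. Suppose that for some $t\in(0,\tau)$ the point $\gamma(t)$ lies outside $Z$ and is visited only at time $t$. Then variations of $\delta$ that vanish near $Z$ produce every first-order variation of $\gamma(\tau)$.

*Proof:* A variation $\delta'$ moves $\gamma(\tau)$ by $\int_0^\tau\Phi(\tau,s)\delta'(\gamma(s))\,ds$, where $\Phi$ is the transition matrix of the variational equation. Take $\delta'=\beta(\cdot)w$, where $w\in\mathbb R^n$ and $\beta\ge0$ is a bump at $\gamma(t)$ with $\int\beta(\gamma(s))\,ds=1$. As the support shrinks, the resulting linear map of $w$ tends to the invertible matrix $\Phi(\tau,t)$. ∎

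**Lemma 3.** For generic $\delta$, the following hold.

(a) A nonconstant arc meets any finite union of arcs with other inputs only at a nowhere dense set of times.

(b) For every $x$, the set of $u$ for which the orbit of $F_u$ through $x$ is an equilibrium or periodic is null.

*Proof:* (a) Let $z_j$ be the image of $x$ under the time-$j$ flow of the vector field $Gw$. Consider
$$(f+\delta)(z_j)=G(z_j)c_j,\qquad j=1,\dots,k,$$
in the unknowns $(x,w,c_1,\dots,c_k)$. There are $n+p+kp<kn$ unknowns, and a zero with distinct $z_j$ is free. So generically there is no such zero. By rescaling $w$, it follows that $f+\delta\in{\rm im}\,G$ cannot hold along any piece of an integral curve of $Gw$ with $w\ne0$.

If (a) fails, a piece of a nonconstant arc with input $u$ lies in a single arc with input $v\ne u$, because a finite union of closed nowhere dense sets is nowhere dense. Along this piece $F_u$ and $F_v$ are parallel. Their difference is $G(u-v)\ne0$, so $F_u$ is a multiple of $G(u-v)$. The piece is therefore a reparametrized integral curve of $G(u-v)$ on which $f+\delta\in{\rm im}\,G$. This was just excluded.

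(b) At most one $u$ makes $x$ an equilibrium. For periodic orbits, consider
$$\varphi_{u_j}^{\tau_j}(x)=x,\qquad j=1,\dots,k,$$
in the unknowns $x,u_j,\tau_j$. If the $u_j$ are distinct and the $\tau_j$ are minimal periods, the zero is free by (a) and Lemma 2. Generically the free zeros have dimension $n+kp+k-kn<kp$, so their projection to $(u_1,\dots,u_k)$ is null.

For a given $x$, let $S$ be the Borel set of inputs with a periodic orbit through $x$. The projection contains $S^k$ apart from its diagonals. Hence $S$ is null. ∎

For durations $\tau=(\tau_1,\dots,\tau_l)$ and inputs $\mathbf u=(u^1,\dots,u^l)$, write $\varphi_{\mathbf u}^\tau:=\varphi_{u^l}^{\tau_l}\circ\dots\circ\varphi_{u^1}^{\tau_1}$. The commands whose outcome from $x$ can be imitated from $x'$ form the set
$$S(x,x',\tau):=\{\mathbf u:\ h(\varphi_{\mathbf v}^\tau(x'))=h(\varphi_{\mathbf u}^\tau(x))\text{ for some }\mathbf v\text{ with }(x',\mathbf v)\ne(x,\mathbf u)\}.$$
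The set of all $(x,x',\tau,\mathbf u)$ with $\mathbf u\in S(x,x',\tau)$ is $\sigma$-compact, hence Borel. Since the adversary steers $x'$, the next lemma is needed for *every* pair of states.

**Lemma 4.** For generic $\delta$, the set $S(x,x',\tau)\subset\mathbb R^{lp}$ is null for all $l\le m$, all $x,x'$, and all positive durations $\tau$.

*Proof:* We treat $l=1$ first and then $l>1$, by the same argument. Consider
$$h(\varphi_{\mathbf u_j}^\tau(x))=h(\varphi_{\mathbf v_j}^\tau(x')),\qquad j=1,\dots,k,\tag{3}$$
with $x,x',\tau$ and all $\mathbf u_j,\mathbf v_j$ unknown. Since $q\ge lp+1$ and $l<n$, the free zeros generically have dimension
$$2n+l+2klp-kq\le klp+2n+l-k<klp.$$
Their projection $\mathcal N$ to $(\mathbf u_1,\dots,\mathbf u_k)$ is therefore null. Fix such a $\delta$ that also satisfies Lemma 3, and suppose that some $S=S(x,x',\tau)$ has positive measure.

For almost every $\mathbf u\in S$, the path from $x$ has simple arcs and distinct nodes. Simplicity follows from Lemma 3(b) and Fubini's theorem, and for $l=1$ it gives distinct nodes. For $l>1$ we use the case $l=1$. Each level set of $u\mapsto\varphi_u^t(z)$ either has at most one point or lies in $S(z,z,t)$, so it is null. By Fubini's theorem, each node then differs from the earlier ones for almost every $\mathbf u$.

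Choose $\mathbf u_1,\dots,\mathbf u_k\in S$ successively, each with a witness $\mathbf v_j$, so that:

- the path $\gamma_j$ from $x$ with input $\mathbf u_j$ has simple arcs and distinct nodes;
- the entries of $\mathbf u_j$ differ from each other and from all entries of $\mathbf u_i,\mathbf v_i$ with $i<j$;
- the section of $\mathcal N$ over $(\mathbf u_1,\dots,\mathbf u_j)$ is null if $j<k$, and $(\mathbf u_1,\dots,\mathbf u_k)\notin\mathcal N$.

At each stage only a null set is excluded. Let $\gamma_j'$ be the path from $x'$ with input $\mathbf v_j$.

We claim that some arc of $\gamma_j$ is not covered by the arcs of $\gamma_j'$ that have the same input. Suppose otherwise. The $l$ inputs of $\gamma_j$ are distinct and $\gamma'_j$ has only $l$ arcs, so the arcs are matched one to one. An arc that contains a simple arc of the same vector field lasts at least as long. The total durations agree, so matched arcs coincide. Because the nodes of $\gamma_j$ are distinct, its arcs can be concatenated in only one order. Thus $(x',\mathbf v_j)=(x,\mathbf u_j)$, a contradiction.

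By the claim and Lemma 3(a), $\gamma_j$ has an interior point that it visits once and that lies outside
$$Z_j:=\gamma_j'\cup\bigcup_{i<j}(\gamma_i\cup\gamma_i').$$
Since $Dh$ is onto, Lemma 2 lets us vary the $j$-th equation of (3) arbitrarily, to first order, without affecting the earlier ones. This triangular structure makes our zero of (3) free. Hence $(\mathbf u_1,\dots,\mathbf u_k)\in\mathcal N$, contrary to its choice. ∎

**Theorem 1.** Suppose that (2) holds. For generic $\delta\in\mathcal B$, the plant (1) with drift $f+\delta$ has the following property. Take any $T_a>0$, any time $t_*>0$, any commands satisfying Assumption 1, and any causal attack. Almost surely, if both solutions exist on $[0,t_*]$ and $\tilde y(t_*)=0$, then $\tilde x(0)=0$ and $a=0$ on $[0,t_*)$.

*Proof:* Cut $[0,t_*]$ at the release times. Let $x_i$ and $x_{\mathsf o,i}$ be the states at the start of the $i$-th piece. Let $\tau^{(i)}$ list its at most $m$ hold durations, and let $\mathbf u_i$ be the commands used on it.

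By causality both states are $\mathcal F_i$-measurable. By Lemma 4 and Assumption 1, almost surely $\mathbf u_i\notin S(x_{\mathsf o,i},x_i,\tau^{(i)})$ for all $i$. On this event, equal outputs at the end of a piece imply that the attack vanished on that piece and that the states at its start were equal. The outputs at the end of the preceding piece are then equal too. Backward induction from $t_*$ completes the proof. ∎

**Remark 1.** One generic set serves all $T_a$ and $t_*$. Irrational ratios, offsets, and nonuniform schedules are therefore covered. So are zero-dynamics attacks that imitate a different initial state fixed in advance. □

### B. Construction of Attack Signal When $q\le mp$

Consider
$$\dot x=Ax+\delta(x)+B(u+a),\qquad y=Cx.\tag{4}$$
We keep the kernel direction of [1] and move its compensating term into the last packet before each sample.

**Theorem 2.** Let $\delta$ be bounded and Lipschitz, and let $R$ be a multiple of $m$. Suppose that ${\rm rank}\,B_{\mathsf d}=p$, ${\rm rank}\,C\Pi_m=q$, and $pR>q$. For any $\{H_j\}$, there is a causal attack on (4) that is zero-stealthy and disruptive for every command sequence.

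*Proof:* Pick $0\ne\eta\in\ker C\Pi_R$ and a right inverse $J$ of $C\Pi_m$. In a sampling period with initial error $e$, apply the stacked attack $\kappa\eta+{\rm col}(0,Jz)$, where $z\in\mathbb R^q$.

By variation of constants, the contribution of $\delta$ to $\tilde x$ during this period is bounded independently of all states and inputs. The next sample is therefore
$$\tilde y=z+CA_{\mathsf d}^Re+\rho(z),$$
where $\rho$ is continuous and has a bound independent of $\kappa$ and the commands. Brouwer's theorem gives a fixed point of $z\mapsto-CA_{\mathsf d}^Re-\rho(z)$, for which $\tilde y=0$. Taking the lexicographically smallest one makes the choice measurable. The vector $z$ is first used in the last packet, when all commands of the period are known, so the attack is causal.

Let $\eta_i$ be the first nonzero block of $\eta$. The error just after that block is $\kappa B_{\mathsf d}\eta_i$ plus a term whose bound depends on $e$ but not on $\kappa$ or the commands. A sufficiently large $\kappa$, chosen at the start of the period, gives the disruptive property. ∎

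Theorems 1 and 2 together give the exact count.

**Corollary 1.** Let ${\rm rank}\,B_{\mathsf d}=p$, ${\rm rank}\,C=q$, and ${\rm rank}\,C\Pi_m=\min(q,mp)$. Let $R>m$ be a multiple of $m$, and let Assumption 1 hold. For generic $\delta\in\mathcal B$, some causal attack on (4) is zero-stealthy and disruptive with positive probability if and only if $q\le mp$. □

The defense needs both ingredients. Without nonlinearity, the attack of [1] is unaffected by the dither. If all commands between two samples are released together, Theorem 2 with $m=R$ recovers the count $pR>q$.

### C. Resolution Required of the Sensors

A practical detector raises an alarm only when $\|\tilde y\|>\varepsilon$. To find how small $\varepsilon$ must be, take $m=1$, an integer $R$, and
$$\dot x=Ax+Bv+\lambda\psi(x,v,\lambda),\qquad y=Cx.\tag{5}$$
Here $\psi$ is $C^\infty$, $\psi_0:=\psi(\cdot,\cdot,0)$ is real analytic, and $\lambda>0$ is small. The plant need not be affine in $v$. Any smooth plant with a linear sensor, operated at amplitude $\lambda$ around an equilibrium, takes this form after rescaling. In that case $\psi_0$ is its quadratic Taylor term.

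On bounded sets, one hold interval is the map $x^+=A_{\mathsf d}x+B_{\mathsf d}v+\lambda\Psi(x,v,\lambda)$ with $\Psi$ smooth. At $\lambda=0$, $\Psi$ is the analytic function
$$\Psi_0(x,v)=\int_0^{T_a}e^{A(T_a-t)}\,\psi_0\Big(e^{At}x+\int_0^te^{As}Bv\,ds,\ v\Big)dt.$$
For $w\in\mathbb R^{n+p}$, define the difference quotient
$$\Delta(x,u,s,w,\lambda):=\frac{\Psi((x,u)+sw,\lambda)-\Psi(x,u,\lambda)}{s},$$
extended smoothly to $s=0$.

Let $V_j:={\rm im}[B_{\mathsf d},A_{\mathsf d}^{-1}B_{\mathsf d},\dots,A_{\mathsf d}^{-j}B_{\mathsf d}]$, and let $\nu$ be the least $j$ with $V_j=\mathbb R^n$. Thus $\nu+1$ is the controllability index. Condition (a) below ensures that $\nu$ exists and that $\nu\ge1$. Choose matrices $L_I$ and $L_C$ with kernels $V_{\nu-1}$ and ${\rm im}\,CB_{\mathsf d}$, respectively.

**Assumption 2.** The following conditions hold:

(a) $(A_{\mathsf d},B_{\mathsf d})$ is controllable, and ${\rm rank}\,CB_{\mathsf d}=p<q={\rm rank}\,C$.

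(b) For both pairs $(M,L)=(I,L_I)$ and $(C,L_C)$, the function $u\mapsto LM\Delta(x,u,s,w,0)$ is nonconstant for all $x$, all $s\ge0$, and all nonzero $w\in\ker M[A_{\mathsf d},B_{\mathsf d}]$. □

For quadratic $\psi_0$, condition (b) is a rank test. It says that the linear map $w\mapsto\partial_u(LM\,D\Psi_0\,w)$ is injective on the stated kernel.

**Proposition 1.** Suppose that (a) holds, and let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $A$. Suppose that $T_a(\sum_i\alpha_i\sigma_i-\sigma_j)$ is not a nonzero integer multiple of $2\pi\sqrt{-1}$ for any $j$ and any integers $\alpha_i\ge0$. (This excludes countably many $T_a$.) Then:

- (b) holds for almost every polynomial $\psi_0$ of degree at most $d$, for each $d\ge2n+p+2$;
- (b) holds for almost every homogeneous quadratic $\psi_0$ if $(p+1)(q-p)\ge n$.

*Proof:* We have $\Psi_0=e^{AT_a}\int_0^{T_a}e^{t\mathcal L}dt\,\psi_0$, where $\mathcal L\psi=(\partial_x\psi)(Ax+Bv)-A\psi$. The operator $\mathcal L$ preserves homogeneous degree, and its eigenvalues have the form $\sum_i\alpha_i\sigma_i-\sigma_j$. So $\psi_0\mapsto\Psi_0$ is invertible, and we may count conditions on $\Psi_0$.

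Fix $(x,s,w)$ with $\|w\|=1$. The difference quotient maps the polynomials of degree at most $d$ onto those of degree at most $d-1$. Constancy in $u$ therefore imposes at least $d-1$ independent linear conditions. The parameters $(x,s,w)$ have dimension at most $2n+p<d-1$. Hence the failing $\Psi_0$ form a semialgebraic set of positive codimension.

In the quadratic case $x$ and $s$ play no role, and each $w$ imposes $p\,{\rm rank}(LM)$ conditions. For $M=I$ there are at least $p$ conditions, while the directions $w$ have dimension $p-1$. For $M=C$ these numbers are $p(q-p)$ and $n+p-q-1$. In both cases the first exceeds the second. ∎

Fix $b>0$. We call the signals *bounded* if $x,x_{\mathsf o},u,v$ have norm at most $b$. From now on Assumption 2 holds, and the densities in Assumption 1 have a uniform bound. The letter $c$ denotes constants at least $1$. They depend on $A,B,C,\psi,T_a,b$ and the density bound, but not on $\lambda$ or $R$.

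Over one hold interval with bounded signals, the error obeys
$$e^+=A_{\mathsf d}e+B_{\mathsf d}a+\rho,\qquad \rho:=\lambda[\Psi(x_{\mathsf o}+e,u+a,\lambda)-\Psi(x_{\mathsf o},u,\lambda)].\tag{6}$$
Since $MB_{\mathsf d}$ is injective for $M\in\{I,C\}$, for small $\lambda$ we have
$$\|\rho\|\le c\lambda(\|e\|+\|a\|),\qquad \|a\|\le c(\|e\|+\|Me^+\|).\tag{7}$$
For $e\ne0$, the adversary's best reply to $u$ is measured by
$$\zeta_M(x_{\mathsf o},e,u):=\min\Big\{1,\ \min_{\|u+a\|\le b}\frac{\|Me^+\|+\|LMe^+\|/\lambda}{\|e\|}\Big\}.$$

**Lemma 5.** There is $\theta>0$ with the following property. For all small $\lambda$, all $x_{\mathsf o}$ and $e\ne0$ with $\|x_{\mathsf o}\|,\|x_{\mathsf o}+e\|\le b$, and all $\eta>0$, the set $\{\|u\|\le b:\zeta_M\le\eta\}$ has measure at most $c\eta^{2\theta}$.

*Proof:* It suffices to treat small $\eta$. Write $e=s\hat e$ and $a=s\hat a$ with $\|\hat e\|=1$, and put $\pi:=(x_{\mathsf o},s,\hat e,\lambda)$. If $P$ is a left inverse of $MB_{\mathsf d}$, then
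$$PMe^+/s=\hat a+PMA_{\mathsf d}\hat e+\lambda PM\Delta(x_{\mathsf o},u,s,(\hat e,\hat a),\lambda).\tag{8}$$
On a fixed large ball and for small $\lambda$, the last term is small and $\frac12$-Lipschitz in $\hat a$. So (8) has a unique zero $\hat a_*(u,\pi)$ there. This zero is smooth and lies within $c\lambda$ of $\hat a_0:=-PMA_{\mathsf d}\hat e$. Define
$$\chi(u,\pi):=LM\Delta(x_{\mathsf o},u,s,(\hat e,\hat a_*),\lambda).$$

Suppose that $\zeta_M\le\eta<1$, with minimizer $a$. By (7), $\hat a$ lies in the fixed ball, and by (8), $\|\hat a-\hat a_*\|\le c\eta$. Using $LMB_{\mathsf d}=0$, we obtain
$$\|\chi(u,\pi)+LMA_{\mathsf d}\hat e/\lambda\|\le c\eta,\qquad \|M(A_{\mathsf d}\hat e+B_{\mathsf d}\hat a_0)\|\le c(\eta+\lambda).\tag{9}$$

Let $\Sigma$ be the compact set of $\pi$ with $\|x_{\mathsf o}\|\le b$, $0\le s\le2b$, $\lambda=0$, and $M(A_{\mathsf d}\hat e+B_{\mathsf d}\hat a_0)=0$. For small $\eta$ and $\lambda$, the second inequality of (9) places $\pi$ in any prescribed neighborhood of $\Sigma$.

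For $\pi\in\Sigma$, the function $\chi(\cdot,\pi)$ is analytic, and it is nonconstant by Assumption 2(b). So at each $u$, some component has a nonzero directional derivative of positive order. By compactness, finitely many product neighborhoods, convex in $u$, cover $\{\|u\|\le b\}\times\Sigma$, on each of which one such derivative is bounded away from zero. Let $K$ be the largest order used.

We now apply the sublevel estimate [15]: if $|g^{(j)}|\ge\beta>0$ on an interval, then $\{|g|\le\eta\}$ has length at most $c_j(\eta/\beta)^{1/j}$. The term $LMA_{\mathsf d}\hat e/\lambda$ does not depend on $u$. The first inequality of (9) and Fubini's theorem therefore give the claim with $2\theta=1/K$. ∎

Lemma 5 says that an attempt to cancel an error usually leaves a fraction $\lambda$ of it outside $V_{\nu-1}$. Removing this remainder takes $\nu$ further steps. The following norm accounts for that delay:
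$$N(e):=\|e\|+\sum_{j=1}^{\nu-1}\omega^{-j}\,{\rm dist}(e,V_j),\qquad \omega:=\lambda^{1/\nu}.$$

**Lemma 6.** For small $\lambda$, bounded signals, and $e\neq0$, every reply $a$ satisfies $\omega\,\zeta_I\,N(e)\le cN(e^+)$.

*Proof:* Solve (6) for $e$. For $j\ge1$, the space $V_j$ contains both $A_{\mathsf d}^{-1}V_{j-1}$ and ${\rm im}\,A_{\mathsf d}^{-1}B_{\mathsf d}$. Hence, by (7),
$${\rm dist}(e,V_j)\le c\,{\rm dist}(e^+,V_{j-1})+c\lambda(\|e\|+\|e^+\|).$$
Multiplying by $\omega^{-j}$ and summing gives $N(e)\le c\|e\|+c\,\omega^{-1}N(e^+)$. Also, since $\lambda=\omega^\nu$,
$$\zeta_I\|e\|\le\|e^+\|+c\,\omega^{-\nu}{\rm dist}(e^+,V_{\nu-1})\le c\,\omega^{-1}N(e^+).$$
Combine the two bounds, using $\zeta_I\le1$. ∎

**Theorem 3.** Consider (5) with $m=1$ and an integer $R$, under Assumption 2 and Assumption 1 with uniformly bounded densities. There are $c,\theta,\lambda_0>0$, independent of $R$, such that the following hold for $0<\lambda\le\lambda_0$.

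(i) Fix any causal attack, any sampling period, and $H,\varepsilon>0$. Consider the event that the signals are bounded during this period, $\|\tilde x\|$ reaches $H$ in it, and $\|\tilde y\|\le\varepsilon$ at its end. This event has probability at most
$$\Big(\frac{c^R\,\varepsilon}{\lambda^{R/\nu+2}\,H}\Big)^{\theta}.$$

(ii) Let $R\ge\nu+2$ and $0<H\le1/c$. There is a causal attack which, as long as $\|x_{\mathsf o}\|,\|u\|\le b/2$, keeps the signals bounded, makes $\|\tilde x\|$ reach $H$ in every sampling period, and satisfies
$$\|\tilde y(jT_s)\|\le c^R\lambda^{R/\nu-2}H\qquad\text{for all }j.$$

*Proof:* (i) Let $e_0,\dots,e_R$ be the errors at the hold instants of the period. Let $\zeta_i$ be the value of $\zeta_I$ at step $i\le R-2$, and of $\zeta_C$ at step $R-1$. Put $\zeta_i=1$ if $e_i=0$, or if a state or the command at that step has norm above $b$.

The states at each step are fixed before its command is drawn. By Lemma 5, the conditional expectation of $\zeta_i^{-\theta}$ given the past is therefore at most $c$. Thus $\Gamma:=\prod_{i=0}^{R-1}\zeta_i$ satisfies $\mathbb E\,\Gamma^{-\theta}\le c^R$.

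Suppose that the signals are bounded. Iterate Lemma 6, and use
$$N(e_{R-1})\le c\,\omega^{1-\nu}\|e_{R-1}\|,\qquad \lambda\,\zeta_{R-1}\|e_{R-1}\|\le c\|Ce_R\|.$$
This gives
$$\Gamma\,\lambda\,\omega^{R+\nu-2}\max_{i<R}\|e_i\|\le c^R\|Ce_R\|.$$
Within step $i$, (7) gives $\|\tilde x(t)\|\le c(\|e_i\|+\|Ce_{i+1}\|)$. Therefore
$$\Gamma\,\lambda^{R/\nu+2}\max_t\|\tilde x(t)\|\le c^R\|Ce_R\|.$$
Markov's inequality for $\Gamma^{-\theta}$ proves (i), after enlarging $c$.

(ii) Put $W_0:=\{0\}$ and $W_j:=A_{\mathsf d}^{-1}(W_{j-1}+{\rm im}\,B_{\mathsf d})$. These spaces increase, $W_{\nu+1}=\mathbb R^n$, and $W_\nu+{\rm im}\,B_{\mathsf d}=V_\nu=\mathbb R^n$. Using a basis adapted to them, choose a matrix $F$ such that $\bar A:=A_{\mathsf d}+B_{\mathsf d}F$ maps each $W_j$ into $W_{j-1}$. Choose also $J$ with ${\rm im}(I-B_{\mathsf d}J)\subset W_\nu$.

Having seen the current command, the adversary solves $a=Fe-J\rho$, with $\rho$ as in (6). For small $\lambda$ and $\|e\|$, the contraction principle gives a solution with $\|a\|\le c\|e\|$. Then
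$$e^+=\bar Ae+(I-B_{\mathsf d}J)\rho\in W_\nu,\qquad \|e^+-\bar Ae\|\le c\lambda\|e\|.$$
So one step of this rule puts the error in $W_\nu$. Since $\bar A^\nu W_\nu=\{0\}$, every $\nu$ further steps multiply its norm by at most $c\lambda$.

Suppose that a period starts with $\|e_0\|\le H$. First apply an $a$ with $\|B_{\mathsf d}a\|=(\|A_{\mathsf d}\|+2)H$, so that $H\le\|e_1\|\le cH$. Then use the rule for the remaining $R-1$ steps. We get
$$\|e_R\|\le c\,(c\lambda)^{\lfloor(R-2)/\nu\rfloor}H,$$
which is at most $H$ for small $\lambda$, so the procedure can be repeated. All errors and attack values are at most $cH$, so the signals remain bounded for small $H$. Finally, $\lfloor(R-2)/\nu\rfloor\ge R/\nu-2$. ∎

**Remark 2.** Write $\varepsilon=2^{-\beta R}$, so that each sensor resolves $\beta$ bits per input update. Fix $\lambda$ and a small $H$, and let $R\to\infty$.

- If $\beta>\nu^{-1}\log_2(1/\lambda)+\log_2c$, the miss probability in (i) tends to zero exponentially in $R$.
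- If $\beta<\nu^{-1}\log_2(1/\lambda)-\log_2c$, the attack in (ii) raises no alarm once $R$ is large.

The required resolution diverges as $\lambda\to0$, in agreement with [1], but only logarithmically. □

## IV. Examples

### A. Perturbed Double Integrator

Let $\dot x_1=x_2+\lambda x_2^2$, $\dot x_2=v$, $y=x$, $T_a=1$, and $m=1$. For $\lambda=0$ and $R=3$, the sequence $\kappa(1,-2,1)$ is a zero-stealthy attack of the type in [1], with $\kappa$ arbitrary.

To cancel an error $(e_1,e_2)$ in one step, the adversary must use $a=-e_2$. Direct integration then gives
$$e_1^+=e_1+\tfrac12e_2+\tfrac\lambda3\,e_2\,(3x_{\mathsf o,2}+e_2+u).$$
For $\lambda\ne0$ and $e\ne0$, this vanishes for at most one $u$. Under Assumption 1, a nonzero error therefore almost surely stays nonzero at all later hold instants.

Here $\nu=1$ and $L_I=L_C=[1,\ -\frac12]$. On the kernel in Assumption 2(b) we have $\partial_u(L\Delta)=-a/3\ne0$, so Theorem 3 applies. The critical resolution is $\log_2(1/\lambda)+O(1)$ bits per update.

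### B. X-38 Vehicle

The X-38 model attacked in [1] has $p=3$, $q=9$, and $R=4$. The ranks reported there imply that $B$ has full column rank and $C$ has full row rank. Add a generic, arbitrarily small $\delta\in\mathcal B$ to its drift, and dither the commands.

If four commands are released at a time, the attack persists by Theorem 2. If they are released singly or in pairs, Theorem 1 excludes nontrivial causal zero-stealthy attacks at every sampling ratio. With single commands, four of the nine sensors suffice.

### C. An Exceptional Nonlinear Plant

Nonlinearity alone does not guarantee detection. Consider the Ermakov–Pinney equation [16]
$$\ddot z=v/z^3,\qquad z>0,$$
with positive commands and both $z$ and $\dot z$ measured. For constant $v$, the quantity $w:=\frac{d^2}{dt^2}z^2=2(\dot z^2+v/z^2)$ is constant.

Knowing the current state and command, the adversary can add $\kappa(1,-2,1)$ to the nominal values of $w$ over three hold intervals. For $\kappa>0$, this adds to $z^2$ a nonnegative quadratic spline whose value and slope vanish at both ends. The attack is causal with $m=1$, zero-stealthy for every integer $R\ge3$, and arbitrarily disruptive, although $q=2>p=1$.

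## V. Concluding Remark and Future Works

For generic nonlinear plants with dithered commands, the redundancy available for exact stealth is set by the number of commands released together. With a positive alarm threshold, slow sampling still has a cost, which Theorem 3 determines for weakly nonlinear plants.

The results have limits. Theorem 1 assumes exact measurements and gives no test for an individual plant. Theorem 3 has an explicit condition, but it needs bounded signals and small $\lambda$, and its threshold is exponentially small in $R$. Both assume an exact model without process noise. Future work includes the effect of such noise and the critical resolution for strongly nonlinear plants.
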